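# The LP Relaxation of Resource Constrained Shortest Paths: Bit Complexity Nearly Linear in Graph Size and Bit Length

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the resource constrained shortest path problem (CSP) one seeks a cheapest path that respects $k$ resource limits. For one resource, Mehlhorn and Ziegelmann solve the linear programming relaxation with $O(L)$ shortest path computations, where $L$ is the bit length of the data. These computations work on $L$-bit numbers and take about $mL^2$ bit operations on a graph with $m$ edges. For non-negative integral data and any $k$, we give a deterministic algorithm that finds exact primal and dual optima of the relaxation with $mL\,(k\log(mL))^{O(1)}$ bit operations. For constant or polylogarithmic $k$, this is within a polylogarithmic factor of the size of a graph with $L$-bit weights.

## 1 Introduction

An instance of CSP consists of a directed graph $G$ with $n$ nodes and $m$ edges, two nodes $s\ne t$, and a vector $\lambda$ of $k\ge1$ limits. Every edge $e$ carries a cost $c_e$ and a vector $r_e$ of $k$ resource consumptions. We look for a cheapest $s$-$t$ path whose total consumption is at most $\lambda$. Throughout, costs, consumptions and limits are integers in $[0..C]$, $[0..R]$ and $[0..nR]$, respectively, where $C,R\geq 1$. We put $L=\lceil\log_2(2nRC)\rceil$.

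CSP is NP-hard, and exact methods usually begin by solving a linear programming relaxation [HZ80, BC89, MZ00]. Handler and Zang [HZ80] gave a combinatorial method for this relaxation when $k=1$. Mehlhorn and Ziegelmann [MZ00] call it the hull approach and prove that it stops after $O(L)$ iterations, which gives $O(L(m+n\log n))$ arithmetic operations. For several resources, the ellipsoid method [GLS88] needs $k^{O(1)}L$ shortest path computations. Both methods use numbers whose length grows linearly with $L$, so both bounds on the bit complexity are quadratic in $L$. A similar product of precision and iteration count appears for interior point methods [GPV23].

The number of arithmetic operations can also be made independent of $L$. Jüttner [Jüt05] showed this for the hull approach, and parametric search achieves it for every fixed $k$ [Meg79, NPT92, AF92]. A recent preprint announces it for all linear programs [SP26]. The bounds in these papers exceed the size of the graph by a polynomial factor.

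We obtain a bound that is nearly linear in $m$ and $L$ at the same time and polynomial in $k$. The relaxation can be solved exactly and deterministically with
$$mL\,(k\log(mL))^{O(1)}$$
bit operations. We know of no earlier bound of this form, even for $k=1$. For fixed $k$ the algorithm makes $O(L)$ shortest path computations, as many as in [MZ00], but their edge lengths have only $O(\log m)$ bits. These lengths may be negative. The gain concerns bit complexity, and we claim none when arithmetic on $L$-bit numbers has unit cost. Section 2 computes the optimal value and the dual solution. Section 3 recovers the primal solution.

The algorithm is a method of centers [Hua67] that repeatedly magnifies the part of the dual polyhedron near the optimum. Each step reads only leading bits. The steps are combined by the divide and conquer scheme of the fast Euclidean algorithm [Sch71], which has also been used for lattice reduction [NSV11]. Low precision steps for linear programming are studied in [GS20].

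The difficulty is that our constraints are sums along exponentially many paths. Leading bits of edge lengths may cancel in such sums, and the paths that matter at a given moment may have very different magnitudes. We prevent cancellation with node potentials that are affine functions of the dual variables, and we give every node its own precision. Numerical potentials play a similar role in scaling algorithms [Gab85]. The precision of a node is set by the best path through it, a quantity used for pruning in [AAN83, BC89]. The separation of magnitudes by deletion and contraction adapts an idea of Klein and Sairam [KS92].

## 2 Relaxations

Paths are simple, whereas walks may repeat nodes. We assume that every node lies on an $s$-$t$ walk. We count bit operations on a random access machine with logarithmic cost and use fast integer arithmetic. The notation $O^*(\cdot)$ hides factors $(k\log(mL))^{O(1)}$.

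Let $c_p$ and $r_p$ be the cost and consumption of an $s$-$t$ path $p$. The relaxation is
$$\min\Big\{\sum_p c_p\alpha_p \;:\; \sum_p\alpha_p=1,\ \sum_p r_p\alpha_p\le\lambda,\ \alpha\ge0\Big\},\tag{1}$$
and its dual is
$$\max\{z \;:\; z\le c_p+\mu\cdot(r_p-\lambda)\ \text{ for all }p,\ \ \mu\ge0\}.\tag{2}$$
We write $d=k+1$ and $y=(\mu,z)\in\mathbb R^d$.

We first bound the multipliers and make the optimum unique. Let $U=n\max(R,C)$ and $D=(dU)^d$. Let $M$ be the least power of two with $M\geq (U+1)D$, and put $Y=dMU$ and $\Theta=4YD^2+1$. These numbers have $k^{O(1)}L$ bits. Our objective is
$$f(y)=\sum_{i=1}^d\Theta^{i-1}y_i .$$
For a non-empty set $\mathcal P$ of $s$-$t$ paths, let $K_{\mathcal P}$ be the polyhedron given by the constraints of (2) for $p\in\mathcal P$ and by $0\le\mu_i\le M$. We write $K$ if $\mathcal P$ contains all paths.

**Lemma 1.** *Let $z_{\mathcal P}$ be the maximum of $z$ over $K_{\mathcal P}$.*

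*(a) If (1) restricted to $\mathcal P$ is feasible, its value is $z_{\mathcal P}\le U$. Otherwise $z_{\mathcal P}>U$.*

*(b) The vertices of the polyhedra $K_{\mathcal P}$ have denominators at most $D$. At two distinct such vertices, possibly for different sets $\mathcal P$, the values of $f$ differ by at least $1/(2D^2)$. The maximizer of $f$ over $K_{\mathcal P}$ is unique and also maximizes $z$.*

*(c) If $y^*$ maximizes $f$ over $K$, then $|y-y^*|_\infty\le\Theta\,(f(y^*)-f(y))$ for all $y\in K$.*

*Proof.* A determinant of order at most $d$ with entries in $[-U,U]$ has absolute value at most $D$.

(a) In the feasible case the value is at most $nC\le U$. The restricted dual has an optimal vertex, and this vertex satisfies $\mu_i\le D$ by Cramer's rule. In the infeasible case, Farkas' lemma shows that the system $\mu\ge0$, $\mu\cdot(r_p-\lambda)\ge1$ for $p\in\mathcal P$ is solvable. It has a vertex $\mu$ with entries at most $D$. Then $((U+1)\mu,U+1)\in K_{\mathcal P}$.

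(b) Cramer's rule bounds the denominators. Some path constraint is tight at each vertex, so its coordinates lie in $[-Y,Y]$. Let $i$ be the last coordinate in which two vertices differ, say $y_i>y_i'$. Then
$$f(y)-f(y')\ge\Theta^{i-1}\Big(\frac1{D^2}-\frac{2Y}{\Theta-1}\Big)\ge\frac1{2D^2}.$$
The only unbounded direction of $K_{\mathcal P}$ is that of decreasing $z$. The last claim follows.

(c) Write $y$ as a convex combination of vertices, lowered by some $\beta\ge0$ in the $z$-direction. Let $\theta$ be the total weight of the vertices other than $y^*$. Then $f(y^*)-f(y)\ge\theta/(2D^2)+\beta$, while $|y-y^*|_\infty\le2Y\theta+\beta$. ∎

### 2.1 Frames

**The network:** Let $Z$ be the least power of two with $Z\geq 2Y$. Give each edge $e$ of $G$ the length $c_e+\mu\cdot r_e$. Add a root $o$ and the following edges:

- an edge $(o,s)$ of length $-z-\mu\cdot\lambda$ and an edge $(t,o)$ of length $0$;
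- for each $i\le k$, two loops at $o$ of lengths $(4Z/M)\mu_i$ and $(4Z/M)(M-\mu_i)$.

Finally subdivide every edge. The first half inherits the length and the second half gets length $0$. The resulting network $H$ is strongly connected and has $N=2(m+2k+2)$ edges.

The simple cycles through $o$ correspond to the constraints of $K$. All other simple cycles come from $G$ and have non-negative length when $\mu\ge0$. Hence:

> $y\in K$ if and only if all simple cycles through $o$ have non-negative length at $y$. In that case every closed walk has non-negative length.

**Frames:** A *frame* consists of an invertible affine map $y=\Phi(x)$ and an affine function $\Pi_v(x)$ for each node $v$. For $e=(u,v)$, let $w_e(x)$ be the length of $e$ at $\Phi(x)$ plus $\Pi_u(x)-\Pi_v(x)$. For a walk $W$, let $w_W$ be the sum of the $w_e$ along $W$. The potentials cancel if $W$ is closed.

Within a frame we regard $K$ and $f$ as given in the coordinates $x$. Let $g$ be the gradient of $f$ in these coordinates, and let
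$$K^+=\{x\in K: g\cdot x\ge0\}.$$
The *center* of the frame is $\Phi(0)$, and its *gap* is $\gamma=f(y^*)-f(\Phi(0))$.

A *change* $(\phi,\pi)$ consists of an invertible affine map $\phi(x)=q+Ax$ and affine functions $\pi_v$. It leads to a frame with map $\Phi\circ\phi$ and
$$w'_e=w_e\circ\phi+\pi_u-\pi_v,\qquad g'=A^{\mathsf T}g.\tag{3}$$

Let $|\cdot|$ be the Euclidean norm and $B$ its unit ball. For an affine function $w$ put $\|w\|=|w(0)|+|\nabla w|$. We note that
$$w\ge0\text{ on }B\quad\Longrightarrow\quad|\nabla w|\le w(0)\ \text{ and }\ \|w\|\le2w(0).\tag{4}$$

**Good frames:** Suppose that the center lies in $K$. For $v\ne o$, let $\sigma(v)$ be the least length at $x=0$ of a closed walk through $o$ and $v$. Put $\sigma(o)=0$, and define $\sigma(e)$ for edges in the same way. One end of each edge $e=(u,v)$ is a subdivision node, so $\sigma(e)=\max(\sigma(u),\sigma(v))$.

We keep powers of two $h_v$ for $v\ne o$ and a power of two $h_f$, called *labels*. We put $h_o=0$ and $h_e=\max(h_u,h_v)$. Let
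$$\Gamma=16d^2,\qquad\rho=3\Gamma^2 .$$
A frame with labels is *good* if

- **(F1)** $B\subseteq K$ and $K^+\subseteq\Gamma B$;
- **(F2)** $\sigma(v)\le h_v\le4\sigma(v)$ for all $v$, and $|g|\le h_f\le4|g|$;
- **(F3)** $\|w_e\|\le8h_e$ for all $e$.

Conditions (F2) and (F3) exclude cancellation: no edge on a closed walk through $o$ has coefficients much larger than the length of that walk at the center.

**The first frame:** Take zero potentials and
$$\mu_i=\tfrac M2(1+x_i),\qquad z=Z(x_d-2).$$
Put $h_v=4Z$ for $v\ne o$, and choose $h_f$ as in (F2). We check that this frame is good. For $\mu\in[0,M]^k$ we have $0\le\mu\cdot\lambda\le Z$, and every walk in $G$ with at most $2n$ edges has length in $[0,Z]$.

On $B$ we have $\mu\in[0,M]^k$ and $z\le-Z$, so $B\subseteq K$. On $K$ we have $|x_i|\le1$ for $i\le k$ and $x_d\le3$. Since $g_d\ge g_1+\dots+g_k$ and all $g_i$ are positive, $x_d\ge-1$ holds on $K^+$. This gives (F1).

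At $x=0$, every simple cycle through $o$ has length at least $Z$, and every node lies on a closed walk through $o$ of length at most $3Z$. This gives (F2). Finally, $\|w_e\|\le5Z$ for all edges, which gives (F3).

**The zooming approach:** A *step* finds a large ellipsoid inside $K^+$ and makes it the unit ball of the next good frame. We repeat steps until the center is close enough to $y^*$ to be rounded to it. The full coefficients of the $w_e$ are too long to be updated after every step, so the steps work with approximations.

Let $\Lambda=2^b$, where $b=k^{O(1)}+O(\log m)$ is fixed in Section 2.3. It will satisfy $\Lambda\geq4\rho^2$. A *$\tau$-approximation* of a good frame consists of its labels, affine functions $\tilde w_e$ and a vector $\tilde g$ with
$$\|\tilde w_e-w_e\|\le\Lambda^{-3\tau}h_e,\qquad|\tilde g-g|\le\Lambda^{-3\tau}h_f .$$
We require the coefficients of $\tilde w_e/h_e$ and $\tilde g/h_f$ to be multiples of $\Lambda^{-3\tau-1}$.

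Call a number *$j$-short* if it is a multiple of $2^{-j}$ of absolute value at most $2^j$. By (F2) and (F3), the normalized coefficients above are $O(b\tau)$-short. We store these coefficients and the exponents of the labels.

### 2.2 Running time of the zooming approach

By a *shortest path computation* we mean finding either a negative cycle or the distances from a given source, for integer lengths of either sign.

**Theorem 1.** *For non-negative integral data in the stated ranges and any number $k$ of resources, a deterministic algorithm decides whether (1) is feasible and, if so, finds its exact value and an optimal solution of (2). It uses $mL\,(k\log(mL))^{O(1)}$ bit operations. This includes $k^{O(1)}L$ shortest path computations on graphs with $O(m+k)$ edges and lengths of $k^{O(1)}+O(\log m)$ bits.*

*Proof.* By (F1), the first frame has gap at most $\Gamma|g|\le2^{k^{O(1)}L}$. Lemma 2 below shows that each step multiplies the gap by at most $\Gamma/(\Gamma+1)$. We can therefore fix a power of two $T=k^{O(1)}L$ such that
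$$\gamma\le\frac1{4D^2\Theta\rho}\tag{5}$$
holds already after $T-1$ steps.

We round the first frame to a $T$-approximation and perform $T$ steps by Lemma 3. This takes $O^*(mL)$ bit operations and yields the last center, whose coordinates have $O^*(L)$ bits.

By Lemma 1(c), each of these coordinates is at distance less than $1/(2D^2)$ from the corresponding coordinate of $y^*$. The latter has denominator at most $D$, so it is the last continued fraction convergent with denominator at most $D$. This convergent can be computed in nearly linear time [Sch71, WP03].

If $y_d^*>U$, then (1) is infeasible by Lemma 1(a). Otherwise its value is $y^*_d$, and $y^*$ is optimal for (2). ∎

**Lemma 2.** *From a 1-approximation of a good frame one can compute a change $(\phi,\pi)$ with $\pi_o=0$ and new labels such that the new frame is good and*

*(a) its gap is at most $\Gamma/(\Gamma+1)$ times the old gap;*

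*(b) $\|w\circ\phi\|\le\rho\|w\|$ for all affine $w$, and each label grows or shrinks by a factor of at most $4\rho$;*

*(c) the coefficients of $\phi$ and of $\pi_v/h_v$ for $v\neq o$ are $O(b)$-short.*

*The step takes $O^*(m)$ bit operations. This includes $k^{O(1)}$ shortest path computations on graphs with $3N$ edges and $O(b)$-bit lengths.*

The time bounds in Lemmas 2 and 3 assume that the exponents of the labels have $O^*(1)$ bits. By (b), this holds throughout the $T$ steps. We prove Lemma 2 in Section 2.3 and first show how steps are combined.

**Lemma 3.** *Let $\tau\le T$ be a power of two. From a $\tau$-approximation of a good frame one can perform $\tau$ steps with $O^*(m\tau)$ bit operations. The output is the exact composition of their changes, together with the final labels.*

*Proof.* For $\tau=1$ we apply Lemma 2. For $\tau>1$ we proceed as follows.

1. Round the input to a $\tau/2$-approximation and recurse. This gives a change $(\phi_1,\pi_1)$ and labels $h^1$.
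2. Apply (3) with this change to the original $\tau$-approximation. Round the result to a $\tau/2$-approximation of the new frame.
3. Recurse again, which gives a change $(\phi_2,\pi_2)$ and labels $h^2$.
4. Return $(\phi_1\circ\phi_2,\ \pi_1\circ\phi_2+\pi_2)$ and $h^2$.

We check the accuracy in item 2. The potentials are known exactly, so before rounding the error on $e$ is $(\tilde w_e-w_e)\circ\phi_1$. By Lemma 2(b), its norm is at most
$$\rho^{\tau/2}\Lambda^{-3\tau}h_e\le(4\rho^2)^{\tau/2}\Lambda^{-3\tau}h^1_e\le\tfrac12\Lambda^{-3\tau/2}h_e^1 .$$
We round each of the three summands in (3) to multiples of $\Lambda^{-3\tau/2-1}h_e^1$ before adding them. This keeps the addition short even if one end of $e$ has a much smaller label than the other. It adds an error of at most
$$3(d+1)\Lambda^{-3\tau/2-1}h_e^1\le\tfrac12\Lambda^{-3\tau/2}h^1_e .$$
The same estimates cover $\tilde g$ and the rounding in item 1.

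If the single steps produce the changes $(\phi^{(j)},\pi^{(j)})$, then the returned change is
$$\phi=\phi^{(1)}\circ\dots\circ\phi^{(\tau)},\qquad\pi_v=\sum_{j=1}^\tau\pi_v^{(j)}\circ\phi^{(j+1)}\circ\dots\circ\phi^{(\tau)} .$$
By Lemma 2(b) and (c), the coefficients of $\phi$ and $\pi_v/h_v$ are $O(b\tau)$-short. We store $\pi_v$ in this normalized form.

Outside the recursive calls we thus perform $Nd^{O(1)}$ operations on exponents and on numbers of $O(b\tau)$ bits. The running time satisfies $S(\tau)\le2S(\tau/2)+O^*(m\tau)$, and the recursion has depth $\log_2\tau=O^*(1)$. ∎

### 2.3 A Single Step

We now prove Lemma 2, using two known results.

**Fact A** [HJS25, Theorem 1.1]. *A shortest path computation on a graph with $n'$ nodes, $m'$ edges and integer lengths in $[-W,W]$ can be done deterministically in time $O(m'\log^8n'\log(n'W))$.*

Counting bit operations adds a factor polynomial in $\log(m'W)$. A simple negative cycle or a shortest path tree can be extracted from the output in nearly linear time.

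A *weak separation oracle* for a convex body $S$ receives a rational point $x$ and a rational $\delta>0$. It either asserts that $x$ is within distance $\delta$ of $S$, or returns a vector $a$ with $|a|_\infty=1$ and $a\cdot x'\le a\cdot x+\delta$ for all $x'\in S$. The length of an answer must be bounded by a fixed polynomial in the length of the query.

**Fact B** [GLS88, Theorem 4.6.1]. *There is a deterministic oracle-polynomial algorithm that, given $d$, rational $\rho,\varepsilon>0$ and a weak separation oracle for a convex body $S\subseteq\rho B$, finds an ellipsoid $\mathcal E\supseteq S$ with the following property. Either $\operatorname{vol}\mathcal E\le\varepsilon$, or shrinking $\mathcal E$ about its center by the factor $\kappa=(d+1)\sqrt d$ gives a subset of $S$.*

We apply Fact B to $K^+$ with $\varepsilon=d^{-d}$. The body $K^+$ contains half of $B$, hence a ball of radius $1/2$, so the first alternative is impossible. The algorithm runs for $d^{O(1)}$ steps. Its queries therefore have $d^{O(1)}$ bits and satisfy $\delta\ge\delta_0$ for some $\delta_0=2^{-d^{O(1)}}\le1$ that depends only on $d$.

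Put $J=65N\rho$. Let $\Lambda=2^b$ be the least power of two with $\Lambda\ge24NJ\rho/\delta_0$, and put $\xi=8NJ/\Lambda$. Then
$$3\rho\xi\le\delta_0\le1,\qquad\Lambda\ge4\rho^2,\qquad b=k^{O(1)}+O(\log m).\tag{6}$$

**Scale graphs:** A *scale* is a number $\eta=\Lambda^j$ with $j\in\mathbb Z$. At scale $\eta$, a node $v$ is *low* if $h_v\le\eta$ and *high* if $h_v>\Lambda^3\eta$. Each node $v\ne o$ *belongs* to the unique scale with $\Lambda\eta<h_v\le\Lambda^2\eta$.

The graph $H_\eta$ arises from $H$ by deleting the high nodes, deleting the edges between low nodes, and merging all low nodes into $o$. An edge $e$ survives exactly if $\eta<h_e\le\Lambda^3\eta$. So it survives at three scales, and at each of them $\|\tilde w_e-w_e\|\le\eta$. We glue the non-empty graphs $H_\eta$ together at $o$. One shortest path computation on $3N$ edges then serves all scales.

For a point $x$ with $|x|\le\rho$, give the edges of $H_\eta$ the integer lengths
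$$\omega_e=\lceil\tilde w_e(x)/\eta\rceil+J .$$
By (F3) they have $O(b)$ bits. We compare walks in $H$ and $H_\eta$ in both directions.

*Lifting.* Let $v\neq o$ be low. Every node $u$ on a shortest closed walk through $o$ and $v$ at the center has $h_u\le4\sigma(u)\le4\sigma(v)\le4\eta$. So there are paths from $o$ to $v$ and back that use only nodes with labels at most $4\eta$. We call such paths *connectors*. By (F3), their edges satisfy $\|w_e\|\le32\eta$.

Let $X$ be a simple cycle of $H_\eta$, or a non-empty path of $H_\eta$ that starts or ends at $o$. Adding at most two connectors turns $X$ into a walk $\hat X$ in $H$. This walk is closed in the first case and has the same ends as $X$ in the second. We have
$$\|w_{\hat X}-\tilde w_X\|\le N\eta+64N\eta=J\eta/\rho,\tag{7}$$
and therefore
$$w_{\hat X}(x)\le\tilde w_X(x)+J\eta\le\eta\,\omega(X).\tag{8}$$

*Projecting.* Let $W$ be a path or simple cycle of $H$ without high nodes. It projects to a walk $\bar W$ in $H_\eta$. Each deleted edge has $\|w_e\|\le8\eta$, so $\|w_W-\tilde w_{\bar W}\|\le8N\eta$. Hence
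$$\eta\,\omega(\bar W)\le w_W(x)+8N\rho\eta+N(J+1)\eta\le w_W(x)+2NJ\eta .\tag{9}$$

**The oracle:** For a query $(x,\delta)$ with $\delta\ge\delta_0$ we take the first of the following cases that applies.

*Case 1: $|x|>\rho$.* The vector $x$ separates the query point from $\rho B$.

*Case 2: $\tilde g\cdot x<-\rho\Lambda^{-3}h_f$.* Every $x'\in\rho B$ with $g\cdot x'\ge0$ satisfies $\tilde g\cdot x'\ge-\rho\Lambda^{-3}h_f$. So $-\tilde g$ separates $x$ from all these points.

*Case 3: the shortest path computation from $o$ finds a negative cycle.* Take a simple negative cycle $X$. It lies in a single $H_\eta$, and $\tilde w_X(x)<-J\eta$ by (8). By (7), every $x'\in\rho B$ with $w_{\hat X}(x')\ge0$ satisfies $\tilde w_X(x')\ge-J\eta$. So $-\nabla\tilde w_X$ separates $x$ from all these points, and they include $K^+$.

In these three cases we return the separating vector, scaled to maximum norm one. In Cases 2 and 3 we also round its entries to accuracy $\delta/(2d\rho)$, leaving entries $\pm1$ unchanged. The answer remains valid, and its length does not depend on $b$.

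*Case 4: otherwise.* We assert that $x$ is within distance $\delta$ of $K^+$. To justify this, let $W$ be a simple cycle through $o$. Let $v$ be a node of $W$ with the largest label, and let $\eta$ be the scale to which $v$ belongs. Then $W$ has no high node, $\omega(\bar W)\ge0$, and $w_W(0)\ge\sigma(v)>\Lambda\eta/4$. By (9),
$$w_W(x)\ge-2NJ\eta\ge-\xi\,w_W(0).$$
This holds for all $W$, so $x/(1+\xi)\in K$. As Case 2 does not apply, we also have $g\cdot x\ge-2\rho\Lambda^{-3}h_f\ge-\xi|g|$.

Now consider
$$x'=\frac{x+\xi g/|g|}{1+2\xi}.$$
This is a convex combination of $x/(1+\xi)$ and $g/|g|$, which both lie in $K$. Moreover $g\cdot x'\ge0$. Thus $x'\in K^+$, and $|x'-x|\le3\rho\xi\le\delta$ by (6).

**The new coordinates:** Fact B gives a point $q_0$ and a matrix $A_0$ with
$$q_0+A_0B\subseteq K^+\subseteq\mathcal E=q_0+\kappa A_0B .$$
The singular values of $A_0$ lie in $[1/(2\kappa),\Gamma]$. We compute $q$ and $A$ with $O(\log d)$-short entries that are within $1/(8\kappa)$ of $q_0$ and $A_0/2$, in Euclidean and operator norm respectively. A triangular factorization of the matrix of $\mathcal E$ and approximate square roots do this in time $d^{O(1)}$.

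Let $\phi(x)=q+Ax$. Then $A_0^{-1}(\phi(x)-q_0)=a+(I/2+F)x$, where the vector $a$ and the matrix $F$ have norm at most $1/4$. Since $4\kappa+1\le\Gamma$, we get
$$\phi(B)\subseteq K^+\subseteq\mathcal E\subseteq\phi(\Gamma B).\tag{10}$$
As $g\cdot q\ge0$, the new set $K^+$ lies inside the old one. So the new frame satisfies (F1).

The first inclusion in (10) gives $\gamma-\gamma'=g\cdot q\ge|g'|$. The optimum lies in $K^+$, so the other inclusions give $\gamma'\le\Gamma|g'|$. Together these prove (a).

By (10) and (F1), $|q|\le\Gamma$ and the singular values of $A$ lie in $[1/(2\Gamma),\Gamma]$. Hence $\|w\circ\phi\|\le2\Gamma\|w\|\le\rho\|w\|$ for all affine $w$.

If $w\ge0$ on $K$, then (4) applied to $w$ and to $w\circ\phi$ gives $|\nabla w|\le w(0)$ and $|\nabla w|\le2\Gamma w(q)$. It follows that $w(0)/\rho\le w(q)\le\rho\,w(0)$. We apply this to closed walks. With $\sigma'$ denoting the values of $\sigma$ at the new center, we obtain
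$$\sigma(v)/\rho\le\sigma'(v)\le\rho\,\sigma(v).\tag{11}$$

**The new labels:** Form the lengths $\omega$ at $x=q$. Since $q\in K$, there is no negative cycle by (8). Compute shortest path trees from $o$ and into $o$.

Let $\operatorname{dist}$ denote distance in $H$ under the lengths $w_e(q)$. Then $\sigma'(v)=\operatorname{dist}(o,v)+\operatorname{dist}(v,o)$. Fix a node $v\ne o$ and the scale $\eta$ to which it belongs. A node $u$ on a shortest path from $o$ to $v$ or from $v$ to $o$ has $\sigma'(u)\le\sigma'(v)$. By (F2), (11) and (6),
$$h_u\le4\rho^2h_v\le\Lambda^3\eta .$$
So these two paths have no high nodes and project to $H_\eta$.

In particular, the trees contain paths $P_v$ from $o$ to $v$ and $Q_v$ from $v$ to $o$ in $H_\eta$. Since $\sigma'(v)\ge\Lambda\eta/(4\rho)$, we have
$$2NJ\eta\le\rho\xi\,\sigma'(v)\le\sigma'(v)/3 .\tag{12}$$
Now (8), (9) and the minimality of $P_v$ give
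$$\operatorname{dist}(o,v)\le w_{\hat P_v}(q)\le\eta\,\omega(P_v)\le\operatorname{dist}(o,v)+\sigma'(v)/3.\tag{13}$$
The same inequalities hold for $Q_v$ and $\operatorname{dist}(v,o)$.

Thus $\eta(\omega(P_v)+\omega(Q_v))$ lies between $\sigma'(v)$ and $\frac53\sigma'(v)$. We round it up to a power of two and call the result $h'_v$. Furthermore,
$$|A^{\mathsf T}\tilde g-g'|\le8\Gamma^2\Lambda^{-3}|g'|\le|g'|/10 .$$
We obtain $h_f'$ by rounding $\frac{10}9|A^{\mathsf T}\tilde g|$ up to a power of two. The new labels satisfy (F2). Together with (11) and the bounds on the singular values of $A$, this completes (b).

**The new potentials:** Put $\pi_o=0$ and $\pi_v=\tilde w_{P_v}\circ\phi$ for $v\neq o$. All these functions are obtained by summing along the tree. The labels of the edges of $P_v$ are within a factor $\Lambda^2$ of $h_v$, so (c) holds. By (7) and (12),
$$\|\pi_v-w_{\hat P_v}\circ\phi\|\le J\eta\le\sigma'(v)/3 .\tag{14}$$

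It remains to prove (F3). Let $\hat P_o$ and $\hat Q_o$ be empty. For $e=(u,v)$ consider the closed walks $W_1=\hat P_u\,e\,\hat Q_v$ and $W_2=\hat P_v\hat Q_v$. They satisfy
$$w_e+w_{\hat P_u}-w_{\hat P_v}=w_{W_1}-w_{W_2}.$$
We also have
$$\sigma'(e)=\operatorname{dist}(o,u)+w_e(q)+\operatorname{dist}(v,o)=\max(\sigma'(u),\sigma'(v)).$$
By (13), both walks have length at most $\frac53\sigma'(e)$ at $q$. Their lengths are non-negative on $\phi(B)\subseteq K$, so (4) gives $\|w_{W_i}\circ\phi\|\le\frac{10}3\sigma'(e)$. With (14) we conclude that
$$\|w'_e\|\le\tfrac{20}3\sigma'(e)+\tfrac23\sigma'(e)\le8h'_e .$$

The new frame is therefore good. The step makes at most one shortest path computation per oracle query and two for the trees. Apart from these, it sorts the labels and performs $Nk^{O(1)}$ operations on numbers of $O^*(1)$ bits. By Fact A the total is $O^*(m)$. This proves Lemma 2. ∎

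### 2.4 Comparison with the Hull Approach

The hull approach can really take time quadratic in $L$. Take two nodes, the limit $\lambda=1$, and for each $r\in\{0,1,2,4,\dots,2^\ell\}$ an edge with consumption $r$ and cost $(2^\ell-r)^2$. Add edges with consumption $2^\ell$ and cost $4^\ell$ until there are $m\ge L$ edges. Here $L=\Theta(\ell)$.

The relevant points lie on a parabola. The point farthest below the chord from $r=0$ to $r=2^j$ is the one with $r=2^{j-1}$. So the hull approach makes at least $\ell$ iterations. As described in [MZ00], it forms all scaled edge costs in each iteration, which takes $\Omega(mL^2)$ bit operations in total.

Theorem 1 saves a factor $L$, up to polylogarithmic terms. If $L$ is itself polylogarithmic in $m$, the bound of [MZ00] for one resource is already nearly linear, and its logarithmic factors may be smaller than ours.

## 3 Recovering the Paths

The hull approach also returns paths that support the optimum. For the zooming approach, the cycles found in the last step provide such paths.

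**Theorem 2.** *Under the assumptions of Theorem 1, if (1) is feasible, an exact optimal solution of (1) can be computed deterministically with $mL\,(k\log(mL))^{O(1)}$ bit operations. It is returned as a list of $k^{O(1)}$ paths with rational weights.*

*Proof.* We work in the frame at the beginning of the last step, where (5) holds. Whenever the oracle answers by Case 3 during this step, we construct $\hat X$, finding the connectors by graph search.

The walk $\hat X$ passes through $o$ at most once. In a decomposition into simple cycles, at most one cycle therefore corresponds to an $s$-$t$ path. Let $\mathcal P$ consist of these paths and one arbitrary $s$-$t$ path. Then $|\mathcal P|=k^{O(1)}$, and every $\hat X$ has non-negative length on $K_{\mathcal P}$.

Let $S=\{x\in K_{\mathcal P}:g\cdot x\ge0\}$. The separating answers in Cases 1 to 3 are valid for $S\cap\rho B$. The answers in Case 4 are valid for it as well, because it contains $K^+$. The algorithm of Fact B is deterministic, so its output $\mathcal E$ contains $S\cap\rho B$. By (10),
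$$S\cap\rho B\subseteq\phi(\Gamma B)\subseteq(\Gamma+\Gamma^2)B .$$
Since $S$ is convex and contains $0$, and since $\Gamma+\Gamma^2<\rho$, we get $S\subseteq\rho B$.

By (F1) we have $|g|\le\gamma$. The maximum of $f$ over $K_{\mathcal P}$ thus exceeds $f(y^*)$ by at most $\rho\gamma<1/(2D^2)$. By Lemma 1(b), it is attained at $y^*$. By Lemma 1(a), the restriction of (1) to $\mathcal P$ is feasible and has value $y_d^*$.

It remains to find weights $\alpha\ge0$ on $\mathcal P$ with
$$\sum_p\alpha_p=1,\qquad\sum_pr_p\alpha_p\le\lambda,\qquad\sum_pc_p\alpha_p\le y_d^* .$$
Write these conditions as inequalities $a_j\cdot\alpha\le\beta_j$ with integer coefficients of absolute value at most $U'=2^{k^{O(1)}L}$. Include the trivial inequality $0\le0$.

Build a CSP instance with two nodes, $|\mathcal P|$ resources and all limits equal to $U'$. For each $j$ it has an edge with cost $U'+\beta_j$ and consumption $U'\mathbf 1-a_j$. These data are non-negative, and the dual constraints read
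$$z\le U'+\beta_j-a_j\cdot\mu .$$
The dual optimum is $U'$, and every optimal $\mu$ is a valid choice of $\alpha$. Theorem 1 finds one with $O^*(L)$ bit operations. ∎

## 4 Conclusion

For non-negative integral data, the LP relaxation of CSP can be solved exactly and deterministically with a number of bit operations that is nearly linear in $mL$ and polynomial in the number of resources. Affine potentials and a separate precision for each node allow every shortest path computation to use short numbers.

We have not optimized the exponents or implemented the algorithm. Two questions remain. Can the steps be carried out with non-negative lengths only, so that Dijkstra's algorithm suffices? And can the relaxation for fixed $k$ and arbitrary real data be solved with $m\log^{O(1)}m$ arithmetic operations?
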